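# Learning the Thoughts of Sparse, Locally Redundant Agents from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents can exchange latent thoughts only after those thoughts have been extracted from their states. The existing theory of thought communication describes an ideal estimator that matches the data distribution exactly and minimizes an $\ell_0$ penalty. It does not say whether feasible amounts of data and computation suffice. We prove that they do for a nonparametric class of systems.

Each agent holds boundedly many thoughts through an unknown Lipschitz map, each thought has boundedly many holders, and every small set of thoughts covers its range. We also assume redundancy: after a few agents are erased, the others still stably determine the thoughts they hold. This must hold either within a bounded radius, or globally on a network of polynomial growth. No single agent needs to determine any thought.

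For $n$ thoughts, fixed accuracy and sufficiently small adversarial noise, our algorithm uses $O(\log n)$ samples and polynomial time. It recovers the sharing structure exactly, and the shared thoughts of every group as a block. If the thoughts are independent, uniform and have distinct sets of holders, it recovers each of them, including the private ones, together with the generator. The $\log n$ is necessary. Noise of size $\eta$ causes error of order $\eta$ for shared thoughts and $\sqrt\eta$ for private thoughts, up to logarithmic factors, and both exponents are optimal.

## 1 Introduction

Thought communication lets agents exchange the latent variables behind their states in place of text. Zheng et al. (2025) base it on the model $H=f(Z)$, where $H$ collects the states of all agents and $Z$ collects their thoughts. They study three targets: the shared thoughts, the private thoughts, and the structure that assigns thoughts to agents.

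Their guarantees, like most in nonlinear identifiability, begin after learning has succeeded. The estimated model is assumed to reproduce the law of $H$ exactly and to have a Jacobian as sparse as the true one. Neither premise is known to be attainable. Fitting a general nonparametric model with $n$ latent dimensions takes exponentially many samples, and minimizing Jacobian support is a nonconvex search over changes of coordinates. In practice, the features labeled private vary with the initialization and the threshold (Li and Hu, 2027). This leaves a basic question:

<p align="center"><i>Can the thoughts of a large system be learned from few samples in polynomial time?</i></p>

We answer it by asking what is lost when a few agents are erased. In a redundant system, the loss consists exactly of the thoughts that nobody else holds. Its dimension reveals the structure, and successive erasures remove unwanted thoughts one at a time. Taken literally, this requires pairs of samples that agree on almost every agent, and such pairs are exponentially rare. We show that on a network of polynomial growth, distant agents have exponentially small influence on what can be decoded. Agreement in a small window is therefore enough, and logarithmically many samples fill all windows at once.

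**Contributions.** We consider sparse Lipschitz generators with coverage and redundancy (Assumptions 1–3). We use no auxiliary variables, interventions, anchor features or optimization oracle.

*Theoretically*, we prove that the structure and the shared thoughts are learnable from $O(\log n)$ samples at any fixed accuracy, even when thoughts are dependent. An individual thought is learnable if no other thought has the same holders, and if it is jointly uniform with the thoughts held by strictly larger groups containing its holders. Lower bounds show that the dependence on $n$ and the exponents of the noise level are optimal. In particular, private thoughts are inherently less robust than shared ones.

*Algorithmically*, we obtain these guarantees from greedy packings, shortest paths and weighted ranks. The running time is polynomial in $n$, with an exponent that depends on the constants in the assumptions.

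## 2 Problem Formulation

**Data-generating process.** There are $m$ agents and $n$ thoughts $Z\in[0,1]^n$. Agent $a$ holds a set $S_a\subseteq[n]$ of thoughts and has the state

$$H_a=f_a(Z_{S_a})$$

in a Euclidean space of any dimension. We write $f=(f_a)_{a\in[m]}$.

An *observation* of $z$ is any $x$ with $|x_a-f_a(z)|\le\eta$ for every $a$. The learner receives observations $X^1,\dots,X^N$ of independent draws $Z^1,\dots,Z^N$. An adversary who sees all the draws may choose the errors.

For a set $W$ of agents and a set $J$ of thoughts, put

$$\|x\|_W=\max_{a\in W}|x_a|,\qquad \|z\|_J=\max_{i\in J}|z_i|,\qquad S_W=\bigcup_{a\in W}S_a .$$

An empty maximum is zero.

**The structure of thoughts.** The *holders* of thought $i$ are $G_i=\{a:i\in S_a\}$, and the *structure* is the list $(G_i)_{i\in[n]}$. Two thoughts are *twins* if they have the same holders. Two agents are adjacent if they share a thought. We write $B(T,k)$ for the set of agents within graph distance $k$ of $T$.

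**Assumption 1 (Sparsity).** We have $1\le|S_a|\le s$ and $1\le|G_i|\le r$. For some $L\ge1$, all agents satisfy $|f_a(z)-f_a(z')|\le L\|z-z'\|_{S_a}$.

Thus $m/r\le n\le sm$, and bounds in $m$ and in $n$ are interchangeable.

**Assumption 2 (Coverage).** For some $\beta\in(0,1]$, we have $\Pr(\|Z-z\|_J\le\delta)\ge(\beta\delta)^{|J|}$ for all $J\subseteq[n]$, $z\in[0,1]^n$ and $\delta\in(0,1]$.

**Assumption 3 (Redundancy).** One of the following holds.

**(G) Global form.** Every ball of radius $k$ around an agent has at most $V(k)=V_0(1+k)^p$ agents. For every set $T$ of at most $r$ agents and all $z,z'$,

$$\sum_{i:\,G_i\not\subseteq T}|z_i-z_i'|^2\le L^2\sum_{a\notin T}|f_a(z)-f_a(z')|^2. \tag{1}$$

**(F) Finite-radius form.** For some $R_0$, every set $T$ of at most $r$ agents, every $i$ with $G_i\not\subseteq T$, and all $z,z'$,

$$|z_i-z_i'|\le L\,\|f(z)-f(z')\|_{B(G_i,R_0)\setminus T}.$$

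This form has no growth condition, and we use the trivial ball bound $V(k)=(sr)^k$.

For $T=\emptyset$, (1) is a quantitative version of the usual invertibility of $f$. Redundancy asks that invertibility survive $r$ erasures, except for thoughts that lose all their holders. It is a nonlinear analogue of the spark condition (Donoho and Elad, 2003), and it concerns only the true generator. Individually bi-Lipschitz agents satisfy (F) with $R_0=0$, but the assumption also admits agents that lose information.

***Example 1.*** Place at least 40 thoughts on a ring, with one agent for each pair $u,v$ at distance one or two. Give that agent a further private thought $z_{uv}$ and the state

$$\Psi_{uv}\big(g_{uv}(z_u,z_v),\ \tilde g_{uv}(z_u,z_v,z_{uv})\big)\in\mathbb R^2 .$$

Here $\Psi_{uv}$ is any bi-Lipschitz map, $g_{uv}$ is any Lipschitz function increasing in both arguments, and $\tilde g_{uv}$ is any Lipschitz function increasing in its last argument. The Lipschitz constants and the positive lower bounds on these slopes are uniform. Every agent compresses three thoughts into two numbers, yet (F) holds with $r=4$ (Appendix B).

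The learner knows the parameters in Assumptions 1–3. It does not know $n$, the structure, the graph, $f$, or the law of $Z$. A *constant* is a quantity that depends only on those parameters.

## 3 Learnability Theory

We first show that global redundancy forces local redundancy. We then treat the shared thoughts (§3.1), the private thoughts (§3.2), the structure (§3.3) and the lower bounds (§3.4). Appendix A contains the proofs.

**Lemma 1 (Redundancy is local).** *Under Assumptions 1 and 3, there are a constant $\Lambda\ge1$ and radii $R(\delta)$ with the following property. If $|T|\le r$, $G_i\not\subseteq T$ and $0<\delta\le 1/2$, then for all $z,z'$,*

$$|z_i-z_i'|\le\Lambda\,\|f(z)-f(z')\|_{B(G_i,R(\delta))\setminus T}+\delta. \tag{2}$$

*One can take $R(\delta)=O(\log(1/\delta))$ under (G), and $R(\delta)=R_0$ under (F).*

The effective dimension of the learning problem is the number of thoughts in a window. It is at most

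$$b=s\,V(R(\delta)+1)=\begin{cases}O(\log^p(1/\delta))&\text{under (G)},\\ O(1)&\text{under (F)}.\end{cases}$$

**Setting of Theorems 1–3.** The theorems hold for suitable constants $C$ and $\delta_0$. Fix $\alpha\in(0,1/2]$ and a resolution $\delta$ with $1/\delta\in\mathbb N$ and $\eta\le\delta\le\delta_0$. Run the algorithm of §4 on

$$N=\big\lceil\delta^{-Cb}\log(m/\alpha)\big\rceil \tag{3}$$

samples. It uses at most $Cm^CN^3$ arithmetic operations and distance evaluations. With probability at least $1-\alpha$, the conclusions of all three theorems hold simultaneously, whatever errors the adversary chooses.

### 3.1 Learnability of *Shared* Thoughts

The common ground of a group should be represented without contamination by any other thought.

**Theorem 1 (Learning the shared thoughts).** *Suppose Assumptions 1–3 hold. For every nonempty group $G$ with $U=\bigcap_{a\in G}S_a\neq\emptyset$, the algorithm returns an encoder $\Phi_G$, with values in $\mathbb R^N$, that reads at most $b$ agents. For all $z,z'\in[0,1]^n$ and all observations $x,x'$ of them,*

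$$C^{-1}\|z-z'\|_U-C\delta\ \le\ \|\Phi_G(x)-\Phi_G(x')\|_\infty\ \le\ C\|z-z'\|_U+Cb\delta .$$

**Interpretation and discussion.** The left inequality says that the code retains the shared thoughts. The right one says that changing all other thoughts arbitrarily moves the code by at most $Cb\delta$. This is a finite-sample form of block identifiability, uniform over unseen inputs. It allows dependent thoughts, and it applies even when no member of $G$ can decode the shared thoughts alone.

### 3.2 Learnability of *Private* Thoughts

The structure does not prevent a private thought from mixing with the shared thoughts of its holder. More generally, thought $i$ can mix with any thought in

$$A_i=\{j:G_j\supsetneq G_i\}.$$

Independence from these thoughts removes the ambiguity.

**Theorem 2 (Learning private and individual thoughts).** *Suppose Assumptions 1–3 hold. Let $i$ be any thought without a twin such that $Z_{A_i\cup\{i\}}$ is uniform on its cube. The algorithm returns an encoder $\hat z_i$ that reads at most $b$ agents. There is a map $\sigma_i$, either $y\mapsto y$ or $y\mapsto1-y$, such that*

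$$|\hat z_i(x)-\sigma_i(z_i)|\le C\sqrt{b\delta}$$

*for every $z$ and every observation $x$ of it. If $A_i=\emptyset$, the bound improves to $Cb\delta$.*

*If every thought satisfies these hypotheses, the algorithm also returns decoders with $|\hat f_a(\sigma(z))-f_a(z)|\le C\sqrt{b\delta}$ for all $a$ and $z$, where $\sigma=(\sigma_i)_i$.*

**Interpretation and discussion.** For independent uniform thoughts with distinct holders, Theorem 2 solves nonlinear independent component analysis in this class. The error does not compound along chains of increasingly shared thoughts. Without noise, accuracy $\epsilon$ requires $\epsilon^{-O(1)}\log n$ samples under (F), and $\exp(O(\log^{p+1}(1/\epsilon)))\log n$ samples under (G).

**Assumption.** Uniform marginals fix the scale of each thought. Independence is used only within $A_i\cup\{i\}$, so none is needed when $A_i=\emptyset$. Appendix B shows that neither independence nor the absence of twins can be dropped.

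### 3.3 The Structure of Thoughts

The encoders above are built from the structure, which must itself be learned.

**Theorem 3 (Learning the structure of thoughts).** *Suppose Assumptions 1–3 hold. The algorithm returns $n$ and the list $(G_i)_{i\in[n]}$ exactly, up to order. In particular, $O(\log(m/\alpha))$ samples suffice for this whenever $\eta\le\delta_0$.*

**Interpretation and discussion.** The tolerated noise per agent does not shrink as the system grows. Twins and dependent thoughts are allowed. Redundancy makes every holder of a thought depend on it, as one sees by erasing the other holders. So if each observed coordinate is an agent and $f$ is smooth, Theorem 3 recovers the Jacobian pattern $B(J_f)$ of Zheng et al. (2025). It does so without estimating a derivative.

### 3.4 The Limits of Learning

**Theorem 4 (Lower bounds).** *The following hold for every learner, with errors measured uniformly and up to reflection as in Theorem 2. They hold already for independent uniform thoughts without twins, with $s,r\le2$ and $L$ an absolute constant, in models satisfying both (F) and (G).*

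1. *Without noise, learning all $n$ thoughts with error below $1/8$, with probability at least $1/2$ in every model, requires $N\ge\log_2n-1$.*
2. *For small $\eta>0$, no number of samples guarantees error below $\eta/2$ for a shared thought.*
3. *There is an absolute $c_0>0$ such that, for small $\eta>0$, no number of samples guarantees error below $c_0\sqrt\eta$ for a private thought with probability above $1/2$.*

**Interpretation and discussion.** Taking $\delta$ of order $\eta$ in Theorems 1 and 2 gives errors of order $\eta$ and $\sqrt\eta$ under (F). Under (G), the same holds up to logarithmic factors. The square root has a geometric cause. A private thought is a rank among states with the same shared thoughts. Moving the boundary of a slice of width $\sqrt\eta$ by $\eta$ can change ranks within the slice by $\sqrt\eta$.

### 3.5 Discussion on Theoretical Contribution

To our knowledge, these are the first guarantees of polynomial time and logarithmic sample size for recovering continuous latent variables from a nonparametric sparse generator, without auxiliary information, anchors or invertible views.

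They also give exact identifiability. Take $\eta=0$ and let $\delta\to0$. Two models in the class with the same observed law must then have the same structure. They must also agree, up to reflection, on each thought for which both satisfy the hypotheses of Theorem 2.

Our assumptions and those of Zheng et al. (2025) are incomparable. We add bounded degrees, coverage and redundancy. We remove smoothness, exact distribution matching, knowledge of $n$, and every condition on the estimated model.

## 4 Learning Thoughts by Erasure

The algorithm first finds the structure, then learns a metric for each shared block, and finally converts metrics into coordinates.

### 4.1 Uncovering the Structure

Set $\kappa=13L^2\Lambda$, $\gamma=3\kappa\Lambda$, $\delta_0=1/(\lfloor\gamma^{rs}\rfloor+1)$ and $K=rV(R(\delta_0)+1)$.

For all disjoint sets of agents $T,W$ with $1\le|T|\le r$ and $|W|\le K$, and for each sample $t$, form the cluster

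$$\{u:\|X^u-X^t\|_W\le4L\delta_0\}.$$

Greedily select a maximal subset of the cluster whose pairwise distances in $\|\cdot\|_T$ exceed $\kappa\delta_0$. Let $P(T,W)$ be the largest size obtained over $t$. Put $\hat d(\emptyset)=0$ and

$$\hat d(T)=\left\lceil\frac{\log\min_WP(T,W)}{\log(1/\delta_0)}\right\rceil .$$

Declare that $\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\hat d(T')$ thoughts have holder set $T$.

### 4.2 Isolating Shared Thoughts

Call a set $U$ of thoughts *closed* if $i\in U$ and $G_j\supseteq G_i$ imply $j\in U$. The sets $\bigcap_{a\in G}S_a$ and $A_i$ are closed, and each lies in some $S_a$. For each nonempty set $U$ of these two kinds, fix such an agent $a$ and put

$$D=B(\{a\},R(\delta)+1),\qquad \mathcal T=\{\emptyset\}\cup\{G_j:j\in S_D\setminus U\}.$$

Give each pair of samples the edge length

$$w(t,u)=\delta+\min_{T\in\mathcal T}\|X^t-X^u\|_{D\setminus T},$$

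and let $d_U$ be the shortest-path metric. Set $d_\emptyset=0$.

For a new observation $x$, let $t(x)$ be a nearest sample in $\|\cdot\|_D$. When $U=\bigcap_{a\in G}S_a$, return $\Phi_G(x)=(d_U(t(x),u))_{u\in[N]}$.

### 4.3 Ranking Private Thoughts

For a thought $i$ without a twin, put $A=A_i$ and $U=A\cup\{i\}=\bigcap_{a\in G_i}S_a$. Define

$$\varepsilon=5Lb\delta,\qquad h=\begin{cases}4\sqrt\varepsilon&A\ne\emptyset,\\4\varepsilon&A=\emptyset,\end{cases}\qquad c=96L^2\Lambda^3+2(32L\Lambda)^s .$$

If $14ch\ge1$, return the constant $1/2$. Otherwise proceed in two steps.

1. **Distance from the middle.** For each sample $t$, give sample $u$ a weight proportional to $(h-d_A(t,u))_+$, with total weight one. Among the samples of positive weight, delete those with $d_U(t,u)\le32L^2\Lambda^2h$. Join two remaining samples if their $d_U$-distance is at most $8L\Lambda h$. Let $q(t)$ be the largest weight of a connected component, minus $1/2$.

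2. **Side of the middle.** Keep the samples with $q(t)>2ch$, and join two of them if their $d_U$-distance is at most $2\varepsilon$. Fix a maximizer of $q$. Set $\hat Z_i^t=1/2+q(t)$ on its component, and $\hat Z_i^t=1/2-q(t)$ for all other samples.

Return $\hat z_i(x)=\hat Z_i^{t(x)}$. The decoder $\hat f_a(y)$ returns $X_a^t$ for a sample $t$ minimizing $\|\hat Z^t-y\|_{S_a}$.

***Remark 1.*** Section 4.1 takes $O(m^{K+r}N^3)$ operations. Sections 4.2 and 4.3 process $O(n)$ sets at a cost of $O(N^3)$ each, since $b^2\le N$. This gives the stated running time.

## 5 Related Works

**Identifiability of latent variable models.** Independence alone does not identify a nonlinear mixture (Hyvärinen and Pajunen, 1999). Jacobian sparsity has been studied as a remedy at the population level (Zheng et al., 2022, 2025, 2026a; Matthes et al., 2025). Multi-view results identify shared variables when each view is invertible (von Kügelgen et al., 2021; Yao et al., 2024; Benhamza et al., 2026). Other results rely on anchor features (Moran et al., 2022; Moran and Krishnan, 2026). Robust recovery is known near local isometries (Buchholz and Schölkopf, 2024), and for the rotation that remains after linear identification (Zheng et al., 2026b).

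**Learning guarantees.** Lyu et al. (2022) give a finite-sample analysis of a multi-view objective, assuming it is optimized. Chen et al. (2023) give efficient algorithms for classes of polynomial generators. Kim and Zhou (2026) recover nonlinear factor structure by clique search, under a condition that each factor has a child of its own. Example 1 has no such child. Closest to §4.1 is the work of Kivva et al. (2021), who recover the graph of a discrete latent model from the numbers of mixture components in small marginals. Searching over small windows with logarithmically many samples follows Bresler et al. (2008), whose Markov fields are fully observed.

**Techniques.** Lemma 1 uses the hole-filling argument of Widman (1971). It is a nonlinear counterpart of the decay of inverses of band matrices (Demko et al., 1984). Packing estimates of dimension appear in Kégl (2002). Chaining agreements to isolate a common variable goes back to Gács and Körner (1973), and has a geometric version in alternating diffusion (Lederman and Talmon, 2018). Identification by conditional ranks is classical (Rosenblatt, 1952; Matzkin, 2003).

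## 6 Conclusion

Under sparsity, coverage and redundancy, the number of thoughts enters the sample complexity only through its logarithm. The structure and the shared thoughts are learnable in polynomial time, and so are individual thoughts that are independent, uniform and without twins. Private thoughts suffer an unavoidable square-root loss under adversarial noise.

Several *limitations* remain. The exponents grow with the sparsity and conditioning parameters, so the algorithm establishes tractability and is not a practical method. We report no experiments. Thoughts with unboundedly many holders are not covered. Under (G), we do not know whether the growth condition can be removed, or whether the dependence on accuracy can be made polynomial.

# Appendix

## A Proofs

The proofs of Theorems 1 and 2 use the exact structure supplied by Theorem 3. The proof of Theorem 3 uses only §A.1 and §A.2.

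### A.1 Proof of Lemma 1

Under (F), take $\Lambda=L$. Now assume (G), and fix $T,i,z,z'$ and an integer $R\ge1$. Write $\Delta=z'-z$ and

$$B_k=B(G_i,k),\qquad J_k=\{j\in S_{B_k}:G_j\not\subseteq T\},\qquad E_k=\sum_{j\in J_k}\Delta_j^2 .$$

Let $e=\|f(z)-f(z')\|_{B_R\setminus T}$. Note that $i\in J_0$ and $|B_k|\le rV(k)$.

For $k<R$, let $z''$ equal $z'$ on $J_k$ and $z$ elsewhere. An agent outside $B_{k+1}$ holds no thought in $J_k$, so it has the same state at $z$ and $z''$. An agent $a\in B_{k+1}\setminus T$ has $S_a\subseteq J_{k+1}$. Comparing through $z'$ gives

$$|f_a(z'')-f_a(z)|\le e+L\|\Delta\|_{S_a\setminus J_k}.$$

Apply (1) to the pair $z,z''$. Since each thought has at most $r$ holders,

$$E_k\le2L^2|B_{k+1}|e^2+2rL^4(E_{k+1}-E_k).$$

Put $\theta=2rL^4/(1+2rL^4)<1$. Rearranging and using $2L^2\le1+2rL^4$ yields

$$E_k\le\theta E_{k+1}+rV(k+1)e^2 .$$

Iterate from $k=0$ to $R-1$ and use $E_R\le rsV(R)$:

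$$\Delta_i^2\le E_0\le e^2\,r\sum_{k\ge0}\theta^kV(k+1)+rs\,\theta^RV(R).$$

The series converges. Set $\Lambda^2=r\sum_k\theta^kV(k+1)$, and let $R(\delta)$ be the least $R\ge1$ with $rs\,\theta^RV(R)\le\delta^2$. Then (2) holds and $R(\delta)=O(\log(1/\delta))$. ∎

### A.2 The Sampling Event

Call the draws a *$(k,\rho)$-net* if, for every $z$ and every $J$ with $|J|\le k$, some $t$ satisfies $\|Z^t-z\|_J\le\rho$. We require three properties.

- **(E1)** The draws are an $(s(K+r),\delta_0)$-net.
- **(E2)** The draws are a $(b,\delta)$-net.
- **(E3)** For each thought $i$ satisfying the hypotheses of Theorem 2, put $U=A_i\cup\{i\}$ and partition $[0,1]^U$ into cells of side $\delta$. Every cell contains between $(1-\delta)N\delta^{|U|}$ and $(1+\delta)N\delta^{|U|}$ of the points $Z_U^t$.

The cube $[0,1]^J$ is covered by at most $(2/\rho)^k$ balls of radius $\rho/2$ centered in it. Each has probability at least $(\beta\rho/2)^k$. There are at most $n^k$ nonempty sets $J$ of size at most $k$. Hence the net property fails with probability at most

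$$(2n/\rho)^k\exp\big(-N(\beta\rho/2)^k\big).$$

By the Chernoff bound and $|U|\le s$, (E3) fails with probability at most $2n\delta^{-s}\exp(-N\delta^{s+2}/3)$. Since $n\le sm$ and $\delta\le1/2$, the choice (3) makes each of the three failure probabilities at most $\alpha/3$ when $C$ is large enough.

These events do not involve the noise. We assume them from now on, and the proofs of Theorems 1–3 are then deterministic.

We will use one consequence repeatedly. Suppose the draws are a $(k,\rho)$-net, $\eta\le\rho$ and $|S_W|\le k$. Then every $z$ has a sample $t$ with

$$\|X^t-f(z)\|_W\le L\rho+\eta\le2L\rho. \tag{4}$$

### A.3 Proof of Theorem 1

Let $U\subseteq S_a$ be nonempty and closed, with $D$ and $\mathcal T$ as in §4.2. Then $|S_D|\le b$. With $\varepsilon=5Lb\delta$, we claim that

$$\frac{1}{3\Lambda}\|Z^t-Z^u\|_U\ \le\ d_U(t,u)\ \le\ L\|Z^t-Z^u\|_U+\varepsilon. \tag{5}$$

**Lower bound.** Let $i\in U$ and $T\in\mathcal T$. Then $G_i\not\subseteq T$, because $G_i\neq\emptyset$ and $G_i\subseteq G_j$ would force $j\in U$. Also $G_i\subseteq B(\{a\},1)$, so $B(G_i,R(\delta))\subseteq D$. By (2),

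$$\|Z^t-Z^u\|_U\le\Lambda\big(\|X^t-X^u\|_{D\setminus T}+2\delta\big)+\delta .$$

Minimizing over $T$ bounds the right side by $3\Lambda w(t,u)$. Summing along a shortest path gives the lower bound.

**Upper bound.** List $S_D\setminus U$ as $j_1,\dots,j_\ell$, so that $\ell+1\le b$. Start from $z^0=Z^t$, and obtain $z^k$ from $z^{k-1}$ by replacing coordinate $j_k$ with $Z^u_{j_k}$. By (4), choose samples $t_k$ with $\|X^{t_k}-f(z^k)\|_D\le2L\delta$, taking $t_0=t$.

The states $f(z^{k-1})$ and $f(z^k)$ agree outside $G_{j_k}\in\mathcal T$. Hence $w(t_{k-1},t_k)\le5L\delta$. Within $S_D$, the points $z^\ell$ and $Z^u$ differ only on $U$, so

$$w(t_\ell,u)\le5L\delta+L\|Z^t-Z^u\|_U .$$

Adding these $\ell+1$ edge lengths proves (5).

**New observations.** Let $x$ be an observation of $z$. By (4), $\|X^{t(x)}-x\|_D\le3L\delta$, and therefore $\|f(Z^{t(x)})-f(z)\|_D\le5L\delta$. Inequality (2) with $T=\emptyset$ gives

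$$\|Z^{t(x)}-z\|_U\le6L\Lambda\delta. \tag{6}$$

Since $d_U$ is a metric, $\|\Phi_G(x)-\Phi_G(x')\|_\infty=d_U(t(x),t(x'))$. The theorem follows from (5) and (6). ∎

### A.4 Proof of Theorem 2

We use the notation of §4.3 and call $Z_i^t$ the *height* of sample $t$. We show that, for one choice of $\sigma_i$,

$$|\hat Z_i^t-\sigma_i(Z_i^t)|\le14ch\qquad\text{for all }t. \tag{7}$$

This is trivial if $14ch\ge1$. Assume otherwise. Then $20\delta\le4\varepsilon\le h\le1$.

**Step 1: weighted heights are nearly uniform.** Fix $t$ and put $\omega(u)=(h-d_A(t,u))_+$. We claim that the normalized weight of the samples below any level $y\in[0,1]$ is within

$$e_1=2(32L\Lambda)^sh$$

of $y$. Likewise, the weight above $y$ is within $e_1$ of $1-y$.

Partition $[0,1]^A$ into cubes of side $\delta$. By (5), two samples over the same cube have $d_A$-distance at most $L\delta+\varepsilon\le2\varepsilon$. Their weights therefore differ by at most $2\varepsilon$. Let $\omega_0(u)$ be the least weight of a sample over the cube containing $Z_A^u$.

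The weight $\omega_0$ is constant over each cube. By (E3), it gives each of the $1/\delta$ height intervals a normalized mass between $\delta\frac{1-\delta}{1+\delta}$ and $\delta\frac{1+\delta}{1-\delta}$. This is within $4\delta^2$ of $\delta$, so the claim holds for $\omega_0$ with error $5\delta$. If $A=\emptyset$, then $\omega=\omega_0$ and we are done.

Let $A\ne\emptyset$. A sample of positive weight has $\|Z^u-Z^t\|_A<3\Lambda h$. So at most $(8\Lambda h/\delta)^{|A|}$ cubes carry positive weight.

On the other hand, at least $(h/(4L\delta))^{|A|}$ cubes meet the ball of radius $h/(4L)$ around $Z_A^t$. Samples over these cubes have $d_A(t,u)\le h/4+2\varepsilon\le3h/4$, so $\omega_0\ge h/4$ there.

By (E3), the sample counts over any two cubes differ by a factor of at most three. Consequently,

$$\frac{\sum_u(\omega(u)-\omega_0(u))}{\sum_u\omega_0(u)}\le\frac{24\varepsilon}{h}(32L\Lambda)^s=\frac32(32L\Lambda)^sh .$$

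This ratio bounds the total variation distance between the two normalized weights. Adding $5\delta\le h/4$ proves the claim.

**Step 2: the distance from the middle.** Call the samples of positive weight the *slice*, and put $y=Z_i^t$. Any $u,v$ in the slice satisfy $\|Z^u-Z^v\|_A\le6\Lambda h$. By (5),

$$\frac{|Z_i^u-Z_i^v|}{3\Lambda}\le d_U(u,v)\le L|Z_i^u-Z_i^v|+7L\Lambda h .$$

This has the following consequences for the graph in the first step of §4.3.

- Every sample of the slice with height within $24L\Lambda^2h$ of $y$ is deleted.
- Every deleted sample has height within $96L^2\Lambda^3h$ of $y$.
- An edge changes the height by at most $24L\Lambda^2h$.
- Remaining samples whose heights differ by at most $h$ are adjacent.

By the first and third facts, every component lies entirely below $y$ or entirely above it.

The slice contains all samples over the cube of $t$. By (E3), consecutive heights in the slice therefore differ by at most $2\delta\le h$. By the second and fourth facts, the samples of the slice below $y-96L^2\Lambda^3h$ lie in one component. So do those above $y+96L^2\Lambda^3h$.

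Step 1 now shows that the largest component weight is within $96L^2\Lambda^3h+e_1=ch$ of $\max(y,1-y)$. That is,

$$\big|\,q(t)-|Z_i^t-\tfrac12|\,\big|\le ch. \tag{8}$$

**Step 3: a consistent orientation.** Consider the graph in the second step of §4.3. By (8), every kept sample has height more than $ch$ from $1/2$. Conversely, every sample with height more than $3ch$ from $1/2$ is kept. An edge changes the height by at most $6\Lambda\varepsilon\le ch$, so no edge crosses the middle.

Samples in equal or neighboring cells of $[0,1]^U$ have $d_U$-distance at most $2L\delta+\varepsilon\le2\varepsilon$, and every cell is occupied. The cells lying entirely above height $1/2+3ch$ form a box. Hence all samples above $1/2+4ch$ belong to one component. The same holds below $1/2-4ch$.

Some sample has height at least $1-\delta$. By (8), the height of a maximizer of $q$ is therefore at least $1/2-3ch>4ch$ from the middle. Choose $\sigma_i$ so that this sample lies above the middle.

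All samples more than $4ch$ from the middle now receive the correct sign, and their error is at most $ch$. The others have $|q(t)|\le5ch$, so their error is at most $9ch$. This proves (7). Together with (6) and the definition of $h$, it gives both bounds on the encoder.

**Step 4: the decoders.** Suppose every thought satisfies the hypotheses, and let $e$ be the largest of the bounds in (7). Given $z$, (E2) provides a sample with $\|\hat Z^t-\sigma(z)\|_{S_a}\le\delta+e$. The sample selected by the decoder therefore has $\|Z^t-z\|_{S_a}\le\delta+2e$. Its observed state is within $L(\delta+2e)+\eta$ of $f_a(z)$. ∎

### A.5 Proof of Theorem 3

Fix $T$ with $1\le|T|\le r$. Let $I=\{i:G_i\subseteq T\}$ and $d=|I|\le rs$. We prove that

$$(\gamma\delta_0)^{-d}\le\min_WP(T,W)\le\delta_0^{-d}. \tag{9}$$

**Upper bound.** Take $W=B(T,R(\delta_0)+1)\setminus T$, which has at most $K$ agents. Two samples $u,v$ in one cluster satisfy

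$$\|f(Z^u)-f(Z^v)\|_W\le8L\delta_0+2\eta\le10L\delta_0 .$$

For $i\in S_T\setminus I$, we have $G_i\not\subseteq T$ and $B(G_i,R(\delta_0))\setminus T\subseteq W$. So (2) gives $|Z_i^u-Z_i^v|\le11L\Lambda\delta_0$.

Partition $[0,1]^I$ into $\delta_0^{-d}$ cells of side $\delta_0$. If $Z_I^u$ and $Z_I^v$ share a cell, then

$$\|X^u-X^v\|_T\le11L^2\Lambda\delta_0+2\eta\le\kappa\delta_0 .$$

The greedy subset therefore contains at most one sample per cell.

**Lower bound.** Let $W$ be any admissible window. Consider the points that equal $Z^1$ outside $I$ and lie on a grid of mesh $\gamma\delta_0$ in $[0,1]^I$. There are at least $(\gamma\delta_0)^{-d}$ of them, and their states agree outside $T$.

Apply (2) with no erased agents and let its additive term tend to zero. This shows that the states of distinct grid points are at least $\gamma\delta_0/\Lambda=3\kappa\delta_0$ apart in $\|\cdot\|_T$.

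By (E1) and (4), each of these states has a sample within $2L\delta_0$ of it on $T\cup W$. All these samples belong to the cluster of sample $1$. Their pairwise distances on $T$ are at least $(3\kappa-4L)\delta_0>2\kappa\delta_0$.

By maximality, each of them lies within $\kappa\delta_0$ of a member of the greedy subset. No member can serve two of them. This proves (9).

**Conclusion.** Since $\gamma^d\delta_0<1$, (9) gives

$$\delta_0^{-(d-1)}<\min_WP(T,W)\le\delta_0^{-d}.$$

Thus $\hat d(T)=\#\{i:G_i\subseteq T\}$. Möbius inversion over the subsets of $T$ returns $\#\{i:G_i=T\}$. Every holder set has between $1$ and $r$ members, so every thought is counted exactly once. ∎

### A.6 Proof of Theorem 4

All agents below are individually bi-Lipschitz, and every connected component has at most two agents. Both forms of Assumption 3 therefore hold.

**Part 1.** Give each of $n$ agents one private thought. Let $F$ be the distribution function with density $3/2$ on $[0,1/2]$ and $1/2$ on $(1/2,1]$. For each agent independently, choose $f_a$ to be the identity or $F^{-1}$, with equal probability.

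At the state $1/2$, the thought equals $1/2$ in the first case and $3/4$ in the second. An encoder with error below $1/8$, up to reflection, therefore reveals every choice.

Both densities are at least $1/2$. So the two possible laws of one agent's $N$ samples overlap in mass at least $2^{-N}$, and the best guess for that agent is correct with probability at most $1-2^{-N-1}$. The posterior factorizes over agents. Hence all guesses are correct with probability at most $\exp(-n2^{-N-1})$. This is below $1/2$ when $N<\log_2n-1$.

**Part 2.** Let two agents both have the state $z$. The vector $(1/2,1/2)$ is an observation of both $z=1/2$ and $z=1/2+\eta$. Under either reflection, one of these incurs error at least $\eta/2$.

**Part 3.** Fix a smooth divergence-free vector field, compactly supported in $(0,1)^2$, that equals $(1,0)$ at the center. Let $\varphi^t$ be its flow. It preserves area, and $\|\varphi^t-\mathrm{id}\|_{C^1}=O(t)$.

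For small $h$, put $M=\operatorname{diag}(1,h)$. Define $\psi=M\circ\varphi^h\circ M^{-1}$ on $[0,1]\times[0,h]$, and let $\psi$ be the identity on the rest of the square. Then $\psi$ is an area-preserving diffeomorphism with

$$D\psi=\begin{pmatrix}1+O(h)&O(1)\\O(h^2)&1+O(h)\end{pmatrix},\qquad \psi_2(y)-y_2=O(h^2).$$

Its bi-Lipschitz constant is bounded independently of $h$. At $y^*=(1/2,h/2)$, we have $\psi_1(y^*)=1/2+h+O(h^2)$. Choose $h$ to be a small constant multiple of $\sqrt\eta$, so that $|\psi_2(y)-y_2|\le\eta$ everywhere and $\psi_1(y^*)\ge1/2+h/2$.

Consider two models with uniform thoughts, in which thought 1 is private and thought 2 is shared:

$$\text{I: }\ H_1=(Z_1,Z_2),\ \ H_2=Z_2;\qquad\qquad\text{II: }\ H_1=\psi(Y),\ \ H_2=Y_2 .$$

In model I, the adversary adds no noise. In model II, it reports $\psi_2(Y)$ for the second agent. Since $\psi(Y)$ is uniform, the observed laws are identical. So are the laws of the learned encoder.

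The input $x=(\psi(y^*),\psi_2(y^*))$ is a valid observation in both models. Its private thought is at least $h/2$ from $1/2$ in model I, and it equals $1/2$ in model II. Error below $h/4$ thus requires $|\hat z_1(x)-1/2|>h/4$ in model I, and $|\hat z_1(x)-1/2|<h/4$ in model II. These events cannot both have probability above $1/2$. ∎

## B Supplementary Discussion

**Verification of Example 1.** View the agents as edges between ring thoughts, and erase at most four edges. Let $\Delta=z'-z$. Let $e$ bound the state differences of the remaining agents within a large constant radius of the thought considered.

Along each such edge, $|\lambda\Delta_u+\mu\Delta_v|=O(e)$ for some $\lambda,\mu$ between two positive constants. In an intact triangle, two of the three differences have the same sign, so both are $O(e)$. The bound then propagates along paths of bounded length.

It remains to connect every non-isolated vertex to an intact triangle. At most eight triangles $\{u,u+1,u+2\}$ are damaged. So in a component with at least nine vertices, every vertex reaches an intact triangle within eight steps.

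A component with two to eight vertices is impossible. It would leave a gap of at least four vertices on the ring, and its two extreme vertices would each lose two edges into that gap. If $u$ is the left extreme, one of the edges $\{u,u+1\}$ and $\{u-1,u+1\}$ would also be lost. That makes five erasures.

Finally, a remaining agent determines its private thought from its state and its two ring thoughts.

**The global form covers more systems.** On a large two-dimensional discrete torus, take the scalar agents $2z_u-z_{u+e_1}$ and $z_u-z_{u+e_2}$. The first family alone gives (1) for $T=\emptyset$.

After dividing $z_u$ locally by $2^{u_1}$, each agent is a multiple of a difference along an edge. So if at most four agents are erased, each can be recovered along a detour of bounded length. The only exception is an isolated vertex. Its value does not enter (1), and can be chosen to make one of its four edges vanish. Thus (G) holds.

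However, the perturbation $\Delta_u\propto2^{u_1}$ is invisible in every window that does not wrap around the torus. So (F) fails for any fixed radius.

**Why the hypotheses are present.** Let $Z$ be uniform on the square, and let $\varphi$ be an area-preserving diffeomorphism whose two components each depend on both arguments.

- *Invertibility cannot replace redundancy.* The models $H=Z$ and $H=\varphi(Z)$, each with two scalar agents, have the same law and different structures.
- *Twins cannot be separated.* If both coordinates belong to one agent, the same two models satisfy Assumptions 1–3 and disagree on the individual thoughts.
- *Private thoughts need a distributional condition.* In model I of §A.6, substitute $Z_2=Y_2$ and $Z_1=Y_1+Y_1(1-Y_1)(Y_2-\tfrac12)$. The new thoughts have density $1+(1-2y_1)(y_2-\tfrac12)\ge\tfrac12$ and uniform marginals. The structure and the observed law are unchanged, but the private thought is different.
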